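\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A direct convergence proof for the proximal point method in nonconvex multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
A theorem of Bento, Ferreira and Sousa Junior on the multiobjective proximal point method is given a short proof in this paper. The theorem says that, when each objective is a maximum of finitely many smooth functions, the iterates exist and can accumulate only at Pareto--Clarke critical points. We show that descent from an accumulation point would produce a point strictly better than one of the iterates in that iterate's own subproblem. No multipliers or subgradients are used, and several of the original hypotheses turn out to be unnecessary. The accompanying full convergence theorem is also recovered.

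\noindent
{\bf Keywords.} Proximal point method\,$\cdot$\,Weak Pareto solution\,$\cdot$\,Pareto--Clarke critical point.

\noindent{\bf AMS Classification.} 90C29\,$\cdot$\,90C26\,$\cdot$\,90C30.

\section{Introduction}
In multiobjective optimization, several real-valued functions are to be made small together. Since they seldom share a minimizer, one looks for points at which they cannot all be decreased. These are the {\it weak Pareto solutions}, and their first-order counterparts for nonsmooth data are the {\it Pareto--Clarke critical points}; see~\cite{Custodio}. A proximal point method for convex problems of this kind was introduced in~\cite{Bonnel}; for quasiconvex variants, see~\cite{Apolinario,BCS}. Building on the scalar results of~\cite{Kaplan}, Bento, Ferreira and Sousa Junior \cite[Theorem~3.1]{BFS} treated objectives that are finite maxima of smooth functions. They proved that the method is well defined and that its accumulation points are Pareto--Clarke critical.

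The earlier proofs known to us write an optimality condition for each subproblem and then pass to the limit in it. In~\cite{BFS}, the condition comes from convexifying and scalarizing the subproblem. The closest later work is~\cite{BCLSS}, which uses a Fritz John condition for weak Pareto solutions instead, and so covers locally Lipschitz objectives and nonconvex level sets. In~\cite{BCLMS}, such a condition is derived for limiting subgradients from Ekeland's principle and subdifferential calculus. With the condition in hand, one still has to show that the steps tend to zero, extract convergent multipliers and subgradients, and identify their limits.

Our aim is to prove \cite[Theorem~3.1]{BFS} without any of these steps, by applying the definition of a weak Pareto solution to a single subproblem. Two ingredients are borrowed. The fact that points improving on an accumulation point are feasible for every subproblem is already used in~\cite{BFS}. Comparing subproblem solutions with a fixed test point is a familiar device in scalar optimization; see, for instance,~\cite{RHL}. What we add is the observation that these two suffice.

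Section~\ref{sec:prelim} fixes the notation and recalls the definitions. Section~\ref{sec:main} contains the theorem and its proof, followed by the application to full convergence. We close with a few comments in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}
This section collects the definitions and the two elementary facts needed for the main theorem.

Put $I:=\{1,\dots,m\}$ and $e:=(1,\dots,1)\in\mathbb{R}^m$. For $a,b\in\mathbb{R}^m$, we write $a\preceq b$ if $a_j\le b_j$ for all $j\in I$, and $a\prec b$ if $a_j<b_j$ for all $j\in I$. The vectors with nonnegative (resp.\ positive) entries form the set $\mathbb{R}^m_+$ (resp.\ $\mathbb{R}^m_{++}$). All norms are Euclidean. The level sets of $F=(f_1,\dots,f_m):\mathbb{R}^n\to\mathbb{R}^m$ are
$$
S_F(a):=\{x\in\mathbb{R}^n~:~F(x)\preceq a\},\qquad a\in\mathbb{R}^m.
$$
A point $x^*\in C\subset\mathbb{R}^n$ is a {\it weak Pareto solution} for $F$ on $C$ if no $x\in C$ satisfies $F(x)\prec F(x^*)$. The set of these points is written $\argmin_w\{F(x):x\in C\}$, or $U^*$ when $C=\mathbb{R}^n$.

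If $f:\mathbb{R}^n\to\mathbb{R}$ is Lipschitz near $x$, its {\it Clarke directional derivative} \cite[p.~25]{Clarke} is
$$
f^{\circ}(x,d):=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},\qquad d\in\mathbb{R}^n.
$$
Keeping $y=x$ in this upper limit gives
\begin{equation}\label{eq:dini}
\limsup_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\le f^{\circ}(x,d).
\end{equation}
A maximum of finitely many continuously differentiable functions on an open set is locally Lipschitz there, because $|\max_i a_i-\max_i b_i|\le\max_i|a_i-b_i|$.

\begin{definition}[see \cite{Custodio}]
Let $F$ be Lipschitz near $x^*$. The point $x^*$ is Pareto--Clarke critical for $F$ if there is no $d\in\mathbb{R}^n$ such that $f_j^{\circ}(x^*,d)<0$ for all $j\in I$.
\end{definition}

\section{Proximal Algorithm for Nonconvex Multiobjective Problems}\label{sec:main}
We now describe the method and analyze it. The main result is the following.

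\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb{R}^n$ be open and let $F=(f_1,\dots,f_m)$, where $f_j:=\max_{i\in I_j}f_{ij}$, each $I_j$ is finite and nonempty, and each $f_{ij}:\mathbb{R}^n\to\mathbb{R}$ is continuously differentiable on $\Omega$ and continuous on $\bar\Omega$. Suppose that every $f_j$ is bounded below and that $S:=S_F(F(\bar y))\subset\Omega$ for some $\bar y\in\mathbb{R}^n$. Let $\bar\lambda$, $\{\lambda_k\}$ and $\{e^k\}$ satisfy
\begin{equation}\label{eq:param}
0<\lambda_k\le\bar\lambda,\qquad e^k\in\mathbb{R}^m_{++},\qquad \|e^k\|=1,\qquad k=0,1,\dots.
\end{equation}
Then, for every $x^0\in S$, the iteration
\begin{equation}\label{eq:method}
x^{k+1}\in\argmin_w\{F_k(x)~:~x\in\Omega_k\},\qquad k=0,1,\dots,
\end{equation}
where
$$
F_k(x):=F(x)+\frac{\lambda_k}{2}\|x-x^k\|^2e^k,\qquad \Omega_k:=S_F(F(x^k)),
$$
is well defined. Every sequence that it generates stays in $S$, and all accumulation points of such a sequence are Pareto--Clarke critical for $F$.
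\end{theorem}

This contains \cite[Theorem~3.1]{BFS}. There, the same conclusions are obtained under the additional assumptions that $\Omega$ and all $\Omega_k$ are convex, that $\grad f_{ij}$ is $L_{ij}$-Lipschitz on $\Omega$, and that $e^k_j>\bar\mu$ and $\lambda_k>L_{ij}/\bar\mu$ for some $\bar\mu\in(0,1)$ and all $i,j,k$.

From now on, the hypotheses of Theorem~\ref{th:main} are in force. We first check that the iterates exist.

\begin{proposition}\label{pr:wdef}
The iteration \eqref{eq:method} is well defined. However the iterates are chosen, the sets $\Omega_k$ are closed, $x^k\in\Omega_k$, and $S\supset\Omega_0\supset\Omega_1\supset\cdots$.
\end{proposition}
\begin{proof}
Suppose that $x^k\in S$, as is the case for $k=0$. Then $x^k\in\Omega_k\subset S\subset\Omega$. Hence $\Omega_k=\{x\in\bar\Omega:F(x)\preceq F(x^k)\}$, which is closed because $F$ is continuous on $\bar\Omega$. The first component of $F_k$ is continuous on $\Omega_k$, and it is coercive because $f_1$ is bounded below and $\lambda_ke^k_1>0$. It therefore has a minimizer on $\Omega_k$, and this point is a weak Pareto solution for $F_k$ on $\Omega_k$. Any choice of $x^{k+1}$ in \eqref{eq:method} lies in $\Omega_k$, so $x^{k+1}\in S$ and $\Omega_{k+1}\subset\Omega_k$. The result follows by induction.
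\end{proof}

Let $\{x^k\}$ be any sequence generated by \eqref{eq:method}. The next lemma is the central step.

\begin{lemma}\label{le:key}
If $\bar x$ is an accumulation point of $\{x^k\}$, then $\bar x\in\Omega_k$ for all $k$, and no $y\in\mathbb{R}^n$ satisfies
\begin{equation}\label{eq:key}
F(y)+\frac{\bar\lambda}{2}\|y-\bar x\|^2e\prec F(\bar x).
\end{equation}
\end{lemma}
\begin{proof}
The closed set $\Omega_k$ contains $x^l$ for all $l\ge k$, so it contains $\bar x$. Suppose that $y$ satisfies \eqref{eq:key}. The inequality is strict, so it remains true when $\|y-\bar x\|$ is replaced by $\|y-x^k\|$ for an iterate $x^k$ close enough to $\bar x$. Fix one such $k$. Since $\lambda_ke^k\preceq\bar\lambda e$ by \eqref{eq:param}, and $\bar x\in\Omega_{k+1}$, we have
$$
F(y)\preceq F_k(y)\preceq F(y)+\frac{\bar\lambda}{2}\|y-x^k\|^2e\prec F(\bar x)\preceq F(x^{k+1})\preceq F_k(x^{k+1}).
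$$
Thus $y\in\Omega_{k+1}\subset\Omega_k$ and $F_k(y)\prec F_k(x^{k+1})$, which contradicts \eqref{eq:method}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
By Proposition~\ref{pr:wdef}, the iterates exist and stay in $S$. Let $\bar x$ be an accumulation point. Lemma~\ref{le:key} gives $\bar x\in\Omega_0\subset\Omega$, so $F$ is Lipschitz near $\bar x$. Suppose that some $d$ satisfies $f_j^{\circ}(\bar x,d)<0$ for all $j\in I$. By \eqref{eq:dini}, for all small $t>0$,
$$
\frac{f_j(\bar x+td)-f_j(\bar x)}{t}+\frac{\bar\lambda}{2}\,t\|d\|^2<0,\qquad j\in I.
$$
Multiplied by $t$, this is \eqref{eq:key} for $y=\bar x+td$, which Lemma~\ref{le:key} excludes. Hence $\bar x$ is Pareto--Clarke critical.
\end{proof}

\begin{remark}
The form of the $f_j$ served only to make $F$ continuous on $\bar\Omega$ and locally Lipschitz on $\Omega$. With $\Omega=\mathbb{R}^n$, the proof therefore applies unchanged to any locally Lipschitz objectives that are bounded below, so its brevity does not come from treating a narrower class of functions than~\cite{BCLSS}. Note also that Lemma~\ref{le:key} says that
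$$
x\mapsto\sup_{y\in\mathbb{R}^n}\min_{j\in I}\Big\{f_j(x)-f_j(y)-\frac{\bar\lambda}{2}\|y-x\|^2\Big\}
$$
vanishes at $\bar x$. Merit functions of this type are studied in~\cite{TFY}.
\end{remark}

The following example falls outside the hypotheses of~\cite{BFS}. It also shows that Lemma~\ref{le:key} gives more than criticality.

\begin{example}\label{ex}
Let $\Omega=\mathbb{R}$ and $F(x)=(x^2-|x|^{3/2},\ x^2-2|x|^{3/2})$. Both components are continuously differentiable and bounded below, so Theorem~\ref{th:main} applies to any $x^0$, with $\bar y=x^0$. Their derivatives are not Lipschitz near $0$. If $0<|x^0|<1$, then $F(x^0)\prec F(0)$, so each $\Omega_k$ contains $\pm x^k$ but not $0$, and is not convex. The origin is Pareto--Clarke critical, since $F'(0)=0$. Nevertheless, it is never an accumulation point of the method, because for $\bar x=0$ every small $y\ne0$ satisfies \eqref{eq:key}.
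\end{example}

We turn to the second result of~\cite{BFS}, the convergence of the whole sequence to a point of $U^*$. Write $\partial^{\circ}f(x):=\{w\in\mathbb{R}^n:\langle w,d\rangle\le f^{\circ}(x,d)\text{ for all }d\in\mathbb{R}^n\}$ for the Clarke subdifferential, and consider these conditions:
\begin{description}
\item[(H1)] every $\Omega_k$ is convex and $U:=\bigcap_{k\ge0}\Omega_k$ is nonempty;
\item[(H2)] for some $c\in\mathbb{R}$, the set $S_F(ce)$ is convex and every $f_j$ is convex on it;
\item[(H3)] for this $c$, we have $0\notin\partial^{\circ}\langle F(\cdot),z\rangle(x)$ whenever $x\in U\setminus S_F(ce)$ and $z\in\mathbb{R}^m_+$ with $\sum_{j}z_j=1$.
\end{description}

\begin{remark}
These conditions hold under the assumptions of \cite[Theorem~3.2]{BFS}. Convexity of the $\Omega_k$ is a standing assumption there, and the rest of {\rm(H1)} and {\rm(H2)} is part of the conditions with the same names. The third condition there bounds the sum of $\partial^{\circ}\langle F(\cdot),z\rangle(x)$ and the normal cone to $\Omega_k$ at $x$ away from zero, for $x\in S\setminus S_F(ce)$. This implies {\rm(H3)}, since the normal cone contains $0$.
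\end{remark}

The first of the two lemmas below is the usual Fej\'er argument; compare \cite{Apolinario,BCS,Bonnel}.

\begin{lemma}\label{le:fejer}
If {\rm(H1)} holds, then $\{x^k\}$ converges.
\end{lemma}
\begin{proof}
A point $y\in\Omega_{k+1}\subset\Omega_k$ with $\|y-x^k\|<\|x^{k+1}-x^k\|$ would satisfy $F_k(y)\prec F_k(x^{k+1})$, contrary to \eqref{eq:method}. So $x^{k+1}$ is the projection of $x^k$ onto the closed convex set $\Omega_{k+1}$. Projections onto closed convex sets are nonexpansive, and this one fixes each $u\in U$. Hence
$$
\|x^{k+1}-u\|\le\|x^k-u\|,\qquad u\in U,\quad k=0,1,\dots.
$$
As $U\ne\varnothing$, the sequence is bounded and has an accumulation point $\bar x$, which lies in $U$ by Lemma~\ref{le:key}. Then $\|x^k-\bar x\|$ is nonincreasing and tends to zero along a subsequence, so $x^k\to\bar x$.
\end{proof}

The second uses Gordan's theorem \cite[Section~2.2]{BL}: given finitely many vectors in $\mathbb{R}^n$, either some $d$ has a negative inner product with all of them, or $0$ is a convex combination of them.

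\begin{lemma}\label{le:opt}
If {\rm(H2)} and {\rm(H3)} hold, then every accumulation point $\bar x$ of $\{x^k\}$ belongs to $U^*$.
\end{lemma}
\begin{proof}
By Lemma~\ref{le:key}, $\bar x\in U\subset\Omega$. Let $A:=\{(i,j):j\in I,\ i\in I_j,\ f_{ij}(\bar x)=f_j(\bar x)\}$. Suppose that some $d$ satisfies $\langle\grad f_{ij}(\bar x),d\rangle<0$ for all $(i,j)\in A$. Then, for small $t>0$,
$$
f_{ij}(\bar x+td)+\frac{\bar\lambda}{2}t^2\|d\|^2<f_j(\bar x),\qquad j\in I,\quad i\in I_j,
$$
by differentiability if $(i,j)\in A$ and by continuity otherwise. Taking the maximum over $i$ gives \eqref{eq:key} for $y=\bar x+td$, which is impossible.

Gordan's theorem now provides a convex combination $g:=\sum_{(i,j)\in A}\alpha_{ij}f_{ij}$ with $\grad g(\bar x)=0$. Put $z_j:=\sum_{i:(i,j)\in A}\alpha_{ij}$ and $h:=\langle F(\cdot),z\rangle$. Since $h\ge g$ and $h(\bar x)=g(\bar x)$, inequality \eqref{eq:dini} gives $h^{\circ}(\bar x,d)\ge0$ for all $d$, that is, $0\in\partial^{\circ}h(\bar x)$. By (H3), $\bar x\in S_F(ce)$.

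Finally, suppose that $F(u)\prec F(\bar x)$ for some $u\in\mathbb{R}^n$. Then $u\in S_F(ce)$ as well. For $y=\bar x+t(u-\bar x)$ with $0<t\le1$, (H2) yields
$$
F(y)+\frac{\bar\lambda}{2}\|y-\bar x\|^2e\preceq F(\bar x)+t\Big(F(u)-F(\bar x)+\frac{\bar\lambda}{2}\,t\|u-\bar x\|^2e\Big).
$$
For small $t$ this again gives \eqref{eq:key}. So no such $u$ exists, and $\bar x\in U^*$.
\end{proof}

\begin{theorem}\label{th:full}
If {\rm(H1)}, {\rm(H2)} and {\rm(H3)} hold, then $\{x^k\}$ converges and its limit lies in $U^*$.
\end{theorem}
\begin{proof}
The limit exists by Lemma~\ref{le:fejer} and belongs to $U^*$ by Lemma~\ref{le:opt}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The criticality of the accumulation points of \eqref{eq:method} rests on three facts: the sets $\Omega_k$ are closed and nested, the parameters $\lambda_k$ are bounded above, and a first-order decrease outweighs a quadratic penalty. Convexity, Lipschitz gradients and positive lower bounds on the parameters play no part; see Example~\ref{ex}. Convexity enters only in the full convergence result. The argument does use that $x^{k+1}$ is a weak Pareto solution on all of $\Omega_k$, as \eqref{eq:method} prescribes. It does not cover variants that accept a mere critical point of a nonconvex subproblem, for which optimality conditions such as those in \cite{BCLMS,BCLSS} remain the natural tool.

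\end{document}
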